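\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{On Solvability of Multicast Networks over Almost All Alphabet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite acyclic single-source multicast network whose receivers meet the min-cut condition has a linear solution over every large finite field. Linear codes, scalar or vector, may nevertheless miss most integers as alphabet sizes. This paper proves that, once nonlinear codes are allowed, every such network is solvable over \emph{almost all} alphabet sizes. If $N$ is the number of edges not leaving the source, then only $O(x(\log\log x)^{N+1}/\log x)$ sizes up to $x$ can fail, with a constant depending on the network. Moreover, the network has a block length $L_0$ such that it is solvable over every alphabet of size $ab^L$ with $a\ge1$, $b\ge2$ and $L\ge L_0$. In particular, it is solvable over infinitely many sizes congruent to $2$ modulo $4$. The solutions have full rate and zero error. We do not determine whether the set of failing sizes is always finite.
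\end{abstract}

\begin{IEEEkeywords}
Multicast networks, nonlinear network coding, alphabet size, block length, combinatorial designs.
\end{IEEEkeywords}

\section{Introduction}
A multicast network that meets the min-cut condition has a scalar linear solution over every sufficiently large finite field \cite{LYC,KM,Jaggi}. This is often read as saying that a large enough alphabet is all that multicast requires. For small alphabets, size is known to be an unreliable guide. A solution over one field need not give a solution over a larger field \cite{SunField}. Sun, Yang, Long, Yin and Li \cite{SunVector} showed that block length is unreliable too: their Swirl Network of large source dimension has a binary vector linear solution of dimension $4$ and none of dimension $5$.

These examples concern prime powers, for which the exceptions eventually stop. For other sizes, the classical theorem does not tell us whether large alphabets suffice. Products of linear solutions reach the integers all of whose maximal prime-power factors are large, and they say nothing about a size such as $2\cdot3^L$, however large the block length $L$ is. This restriction is inherent in linear coding. A multicast network of Dougherty, Freiling and Zeger is solvable exactly over the sizes other than $2$ and $6$ \cite{DFZ04}, and Connelly and Zeger observed that it has no scalar linear solution over any ring whose size is $2$ modulo $4$ \cite{CZ}. On suitable networks, the sizes reached by linear codes have arbitrarily small density (Section IV.B).

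On combination networks, nonlinear codes fill the gap. A solution is then an orthogonal array of index one, and such arrays exist for all large orders. This is due to Chowla, Erd\H{o}s and Straus \cite{CES} for source dimension $2$; for higher dimensions see Blanchard \cite{Blanchard} and Keevash \cite[Theorem 1.7]{Keevash}. A general network poses a further difficulty, because each node sees only part of the data. Suppose that a receiver gets $f(x,y)$, $g(y,z)$ and $h(z,x)$ over an alphabet of size $n$. The three tables have $3n^2$ entries, yet each of $n^3$ possible triples must be received exactly once. Longer cycles, as in the Swirl Network, make the imbalance worse. To our knowledge, it was not known whether every multicast network meeting the min-cut condition is solvable over even one size congruent to $2$ modulo $4$.

We prove the following for every finite acyclic multicast network that meets the min-cut condition. Here $N$ is the number of edges not leaving the source, and all constants depend on the network.
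\begin{itemize}
\item The number of sizes $n\le x$ over which the network has no solution is $O(x(\log\log x)^{N+1}/\log x)$. The solvable sizes therefore have density one (Theorem \ref{thm:density}).
\item There is an $L_0$ such that the network is solvable over every size $ab^L$ with $a\ge1$, $b\ge2$ and $L\ge L_0$. Thus a long block of symbols can carry an extra symbol from an arbitrary alphabet (Theorem \ref{thm:block}).
\end{itemize}
These results fall short of solvability over \emph{all} large sizes. For example, they do not cover twice a large prime.

The proof has two parts. We first construct, over every large alphabet, a code whose tables have integer multiplicities, possibly negative. We then remove the negative multiplicities by enlarging the alphabet, using a separate finite field for each edge. This plan comes from design theory \cite{GJ,Wilson75}. Our second part uses Wilson's cyclotomic method \cite{Wilson72} and signed boxes of the kind used in \cite{GJ,Keevash}. The main new ingredient is the first part. For designs, the signed problem is a system of linear equations. For networks it is multilinear, and its solution must in addition split into simple rules that never form a feedback loop. We obtain such a solution from chain complexes attached to the cycles of the network.

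Section II fixes the model. Section III constructs the signed code. Section IV turns it into a solution and counts the alphabet sizes obtained. Section V summarizes, and two technical lemmas are proved in the Appendix.

\section{Preliminaries}
\subsection{Mathematical Model for Codes over Arbitrary Alphabets}
We use the network model of \cite{SunVector}. A \emph{multicast network} $\N$ is a finite directed acyclic multigraph with one source and a set of receivers. The source has no incoming edges and has $\omega$ outgoing edges, which carry the $\omega$ messages. Every receiver is joined to the source by $\omega$ edge-disjoint paths. Let $E$ be the set of edges not leaving the source, and assume $N=|E|\ge1$. For $e\in E$, let $V(e)$ consist of $e$ and the edges entering its tail.

A \emph{code} over an alphabet $Q$ gives the symbol on each $e\in E$ as a function of the symbols on $V(e)\setminus\{e\}$. It is a \emph{solution} if the symbols entering each receiver determine the messages. Solutions over $Q$ and $Q'$ combine into a solution over $Q\times Q'$. The network is fixed throughout, and constants may depend on it.

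We regard every edge as a \emph{variable}, and every $e\in E$ also as a \emph{constraint} on the variables in $V(e)$. Let $\Gamma$ be the bipartite incidence graph of constraints and variables. Its edges $(e,x)$, with $x\in V(e)$, are called \emph{ports}. A \emph{matching} is an injective map $o$ on $E$ with $o(e)\in V(e)$ for all $e$, and a \emph{task} is the image $U$ of a matching. Relations $R_e\subseteq Q^{V(e)}$, $e\in E$, \emph{solve} $U$ if every assignment to the variables outside $U$ has exactly one extension satisfying all of them.

\begin{lemma}\label{lem:tasks}
If the graphs of the functions of a code solve every task, then the code is a solution.
\end{lemma}
\begin{proof}
Choose $\omega$ edge-disjoint paths to a receiver. For $e\in E$ on one of them, let $o(e)$ be the preceding edge on that path. Otherwise let $o(e)=e$. This is a matching whose image omits only the last edges of the paths. The symbols on those edges therefore determine all the others.
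\end{proof}

Give the ports the distinct weights $2,4,8,\ldots$ in any order. The weight of a matching $o$ is the total weight of the ports $(e,o(e))$. For each task $U$, let $o_U$ be the unique heaviest matching with image $U$. By acyclicity, the only matching with image $E$ is the identity.

\subsection{A Special Scalar Linear Solution}
We need a linear solution that records the matchings $o_U$.

\begin{lemma}\label{lem:linear}
Over every sufficiently large finite field $F$ there are linear forms $\phi_e,\lambda_e$ on $F^{V(e)}$, $e\in E$, with the following properties.
\begin{enumerate}
\item[(a)] For every task $U$, the square matrix formed by the coefficients of the $\phi_e$ at the variables in $U$ is invertible.
\item[(b)] Let $v_{e,U}$ be the restriction to $V(e)$ of the vector supported on $U$ at which $\phi_e=1$ and all other $\phi_{e'}$ vanish. If $\lambda_e(v_{e,U})=\lambda_e(v_{e,U'})$, then $o_U(e)=o_{U'}(e)$.
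\end{enumerate}
\end{lemma}
\begin{proof}
Let the coefficient of $x$ in $\phi_e$ be $z^{\mathrm{wt}(e,x)}$, where $z$ is an indeterminate. The determinant $D_U(z)$ in (a) has one term for each matching with image $U$, and its leading term comes from $o_U$. Let $D_{U,e,x}$ be the sum of the terms that use the port $(e,x)$. Cramer's rule gives
\[
z^{\mathrm{wt}(e,x)}v_{e,U}(x)=D_{U,e,x}/D_U .
\]
If $x=o_U(e)\ne o_{U'}(e)$, then $D_{U,e,x}D_{U'}-D_{U',e,x}D_U$ has leading coefficient $\pm1$. In a large field, choose $z$ at which none of these polynomials and none of the $D_U$ vanishes. Then (a) holds, and $o_U(e)\ne o_{U'}(e)$ implies $v_{e,U}\ne v_{e,U'}$. Finally choose $\lambda_e$ to separate the distinct vectors among the $v_{e,U}$.
\end{proof}

For $U=E$ the matrix is triangular. Hence $\phi_e$ has a nonzero coefficient at $e$, and $v_{e,E}$ is supported on the coordinate $e$. By Lemma \ref{lem:tasks}, the equations $\phi_e=0$ define a scalar linear solution over $F$.

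\section{Signed Codes over Every Large Alphabet}
\subsection{Gates and Signed Codes}
Let $X$ be an alphabet of size $m$ and $p=(e,x)$ a port. We call the elements $c\in X^{V(e)}$ \emph{words}. For $a\in X$, let $\delta_a$ be the indicator of $c_x=a$. A \emph{switch} at $p$ is a triple $(a,b,S)$ with $a,b\in X$ and $S\subseteq X^{V(e)\setminus\{x\}}$. Its \emph{gate} is the function
\[
\delta_b+(\delta_a-\delta_b)1_S
\]
on words. This is the indicator of the relation ``$x=a$ if the other variables form an element of $S$, and $x=b$ otherwise,'' and we identify the two. When $S$ is the full set, the gate is the \emph{constant gate} $\delta_a$.

\begin{proposition}\label{prop:signed}
There is a constant $C_1$ such that, for every $m\ge C_1$, there are functions $T_e:X^{V(e)}\to\Z$, $e\in E$, and a family of \emph{admissible} switches at each port, with the following properties.
\begin{enumerate}
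\item[(G1)] Every switch with $S$ full is admissible. If $(a,b,S)$ is admissible, so is $(b,a,S)$.
\item[(G2)] At every port of $e$ there are a letter $a_0$ and $J\le m^{C_1}$ admissible switches with
\[
T_e=\delta_{a_0}+\sum_{j=1}^{J}(\delta_{a_j}-\delta_{b_j})1_{S_j}.
\]
\item[(G3)] For every task $U$, any choice of one admissible gate at each port $(e,o_U(e))$ solves $U$.
\end{enumerate}
\end{proposition}

The essential point is that the same $T_e$ serves at all ports of $e$, because different receivers use the constraint $e$ to recover different variables. The rest of this section proves the proposition.

\subsection{Complexes Attached to Cycles}
Orient every simple cycle $\gamma$ of $\Gamma$ so that its heaviest port leads from a constraint to a variable. The ports traversed in this way are the \emph{out-ports} of $\gamma$, and its other ports are its \emph{in-ports}. Define
\begin{equation}\label{eq:r}
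r_\gamma=1+\sum_{\gamma'}r_{\gamma'},
\end{equation}
where $\gamma'$ runs over the cycles having the heaviest port of $\gamma$ as an in-port. Each such $\gamma'$ contains a strictly heavier port, so the recursion is well defined.

Let $\Delta_\gamma$ be a simplex of dimension $r_\gamma$. For each constraint $e$ on $\gamma$, fix a permutation $\rho_{\gamma,e}$ of its vertices. At one constraint it is a cyclic shift of all the vertices, and at the others it is the identity. A feedback loop along $\gamma$ will produce a face invariant under this shift, and (\ref{eq:r}) will exclude the only such face.

Let $O_\gamma$ be the integral simplicial chain complex of $\Delta_\gamma$, with the faces of dimension $i\ge0$ placed in degree $-i$. Let $I_\gamma$ be the dual cochain complex, with these faces in degree $i$. In both, the differential $d$ raises the degree by one. It shrinks faces in $O_\gamma$ and enlarges them in $I_\gamma$. Both complexes are homotopy equivalent to $\Z$ in degree $0$. As generators take a fixed vertex in $O_\gamma$ and the sum of all vertices in $I_\gamma$. Tensor products of complexes, and reorderings of their factors, carry the usual signs.

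For a port $p$, put
\[
\C_p=\bigotimes_{\gamma:\ p\text{ is an out-port}}O_\gamma\ \otimes\bigotimes_{\gamma:\ p\text{ is an in-port}}I_\gamma ,
\]
where an empty product is $\Z$. Its cohomology is $\Z$ in degree $0$, generated by the product $\xi_p$ of the chosen generators. Its basis elements are called \emph{cells}. A cell $\kappa$ specifies a nonempty face $\kappa_\gamma$ for every cycle $\gamma$ through $p$.

Let $p\ne p'$ be ports of the same variable, with cells $\kappa$ and $\kappa'$. Write $\kappa\preceq\kappa'$ if $\kappa_\gamma\subseteq\kappa'_\gamma$ for every $\gamma$ having $p$ as an out-port and $p'$ as an in-port. Two properties follow from the definitions.
\begin{enumerate}
\item[(P1)] The relation $\kappa\preceq\kappa'$ persists when either cell is replaced by a cell occurring in its differential.
\item[(P2)] For fixed $\kappa'$, the cells $\kappa\preceq\kappa'$ span a subcomplex of $\C_p$ whose inclusion is an isomorphism on cohomology. Indeed, some simplices have simply been replaced by nonempty faces.
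\end{enumerate}

A \emph{labeling} assigns to each port $p$ and letter $a\in X$ a label $(h_p(a),w_p(a))\in\C_p^{-1}\oplus\C_p^0$. Put
\begin{equation}\label{eq:alpha}
\alpha_p(a)=\xi_p+dh_p(a)-m\,w_p(a)\in\C_p^0 .
\end{equation}
For a cell $\kappa$ at $p$, write $a\sim_\kappa b$ if, at every other port of the same variable, the labels of $a$ and $b$ differ only in coefficients of cells $\kappa'\succeq\kappa$. This is an equivalence relation.

\begin{lemma}\label{lem:labels}
For every sufficiently large $m$ there is a labeling, with coefficients bounded independently of $m$, with the following property. For every port $p$ and every cell $\kappa$ of degree $0$ at $p$, the coefficient of $\kappa$ in $\alpha_p(a)$ sums to zero over each class of $\sim_\kappa$.
\end{lemma}

The proof is in Appendix \ref{app:labels}. Fix such a labeling. Let $\epsilon_\kappa(a)$ be the coefficient of $\kappa$ in $\alpha_p(a)$ if $\kappa$ has degree $0$, and its coefficient in $dw_p(a)$ if $\kappa$ has degree $1$. In both cases,
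\begin{equation}\label{eq:zero}
\epsilon_\kappa\text{ sums to zero over each class of }\sim_\kappa .
\end{equation}
For degree $1$, use $d\alpha_p=-m\,dw_p$. It expresses $m\epsilon_\kappa$ as a combination of the $\epsilon_{\kappa_0}$ for which $\kappa$ occurs in $d\kappa_0$. By (P1), each class of $\sim_\kappa$ is a union of classes of $\sim_{\kappa_0}$.

\subsection{Construction of the Signed Code}
\begin{proof}[Proof of Proposition \ref{prop:signed}]
Let $p_1,\ldots,p_k$ be the ports of a constraint $e$. A cycle $\gamma$ through $e$ contributes one factor $O_\gamma$ and one factor $I_\gamma$ to $\C_{p_1}\otimes\cdots\otimes\C_{p_k}$. Apply $\rho_{\gamma,e}^{-1}$ to the former and pair it with the latter by evaluation. Doing so for all $\gamma$ gives a chain map
\[
\tau:\C_{p_1}\otimes\cdots\otimes\C_{p_k}\to\Z,\qquad \tau(\xi_{p_1}\otimes\cdots\otimes\xi_{p_k})=1 .
\]
For a word $c=(c_1,\ldots,c_k)$, abbreviate $\xi_{p_i},h_{p_i}(c_i),w_{p_i}(c_i),\alpha_{p_i}(c_i)$ to $\xi_i,h_i,w_i,\alpha_i$. Define
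\begin{equation}\label{eq:T}
T_e(c)=\frac{1-\tau(\alpha_1\otimes\cdots\otimes\alpha_k)}{m}.
\end{equation}
This is an integer by (\ref{eq:alpha}), since $\tau$ vanishes on coboundaries. It does not depend on the order of the ports, since the $\alpha_i$ have degree $0$.

\emph{Expansion at a port.} Consider $p_1$. Put $z_i=\xi_i+dh_i$ and
\begin{align*}
\mathbf h&=\sum_{i=2}^k\xi_2\otimes\cdots\otimes\xi_{i-1}\otimes h_i\otimes z_{i+1}\otimes\cdots\otimes z_k,\\
\mathbf w&=\sum_{i=2}^k z_2\otimes\cdots\otimes z_{i-1}\otimes w_i\otimes\alpha_{i+1}\otimes\cdots\otimes\alpha_k .
\end{align*}
Telescoping gives $\alpha_2\otimes\cdots\otimes\alpha_k=\xi_2\otimes\cdots\otimes\xi_k+d\mathbf h-m\mathbf w$. Also,
\[
\tau(\alpha_1\otimes d\mathbf h)=-\tau(d\alpha_1\otimes\mathbf h)=m\,\tau(dw_1\otimes\mathbf h).
\]
Substituting into (\ref{eq:T}) and expanding in the cells of degrees $0$ and $1$ at $p_1$, we get
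\begin{equation}\label{eq:expand}
T_e(c)=\nu(c_1)+\sum_\kappa\epsilon_\kappa(c_1)\,f_\kappa(c_2,\ldots,c_k).
\end{equation}
Here $f_\kappa=\tau(\kappa\otimes\mathbf w)$ in degree $0$, and $f_\kappa=-\tau(\kappa\otimes\mathbf h)$ in degree $1$. The function $\nu=(1-\tau(\alpha_1\otimes\xi_2\otimes\cdots\otimes\xi_k))/m$ is integer valued. Its sum over $X$ is $1$, because $\alpha_1$ sums to zero.

Suppose that $\gamma$ has in-port $p_i$ and out-port $p_1$. The map $\tau$ pairs $\kappa$ only with cells at $p_i$ whose $\gamma$-face is $\rho_{\gamma,e}^{-1}(\kappa_\gamma)$, and $d$ can only enlarge the $\gamma$-face at $p_i$. We therefore have the following.
\begin{enumerate}
\item[(P3)] The function $f_\kappa$ depends on $c_i$ only through the coefficients of its label at cells $\kappa''$ with $\rho_{\gamma,e}(\kappa''_\gamma)\subseteq\kappa_\gamma$.
\end{enumerate}

\emph{Properties (G1) and (G2).} Declare $(a,b,S)$ admissible at $p_1$ if $S$ is full, or if there is a cell $\kappa$ of degree $0$ or $1$ such that $a\sim_\kappa b$ and $S$ is a union of level sets of $f_\kappa$. Then (G1) holds.

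By (\ref{eq:zero}), $\epsilon_\kappa$ is a sum of differences $\delta_a-\delta_b$ with $a\sim_\kappa b$. The function $f_\kappa$ is a signed sum of indicators of sets $\{f_\kappa\ge t\}$ and $\{f_\kappa\le-t\}$. For any $a_0$, the function $\nu-\delta_{a_0}$ is a sum of differences $\delta_a-\delta_b$. Since the labels are bounded, the number of terms is polynomial in $m$. Thus (\ref{eq:expand}) gives (G2).

\emph{Property (G3).} Let $o=o_U$, and choose an admissible switch $(a_e,b_e,S_e)$ at each port $(e,o(e))$. Draw an arc $e\to e'$, for $e\ne e'$, if $o(e)\in V(e')$ and changing this variable between $a_e$ and $b_e$ can alter membership in $S_{e'}$. Every solution gives $o(e)$ one of the values $a_e,b_e$. If the digraph is acyclic, these values are determined one after another in topological order, so there is exactly one solution.

Suppose instead that $e_1\to\cdots\to e_t\to e_1$ is a simple directed cycle. Then $e_1,o(e_1),e_2,o(e_2),\ldots$ is a cycle $\gamma$ of $\Gamma$. Matching each $e_{i+1}$ to $o(e_i)$ gives another matching with image $U$, which must be lighter than $o$. The weights are distinct powers of two, so the heaviest port of $\gamma$ is one of the $(e_i,o(e_i))$. Hence these are the out-ports of $\gamma$.

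Each $e_i$ has an incoming arc, so $S_{e_i}$ is not full. Let $\kappa^i$ be a cell that makes its switch admissible. By (P3), the arc $e_i\to e_{i+1}$ yields a cell $\kappa''$ at the port $(e_{i+1},o(e_i))$ at which the labels of $a_{e_i}$ and $b_{e_i}$ differ, with $\rho_{\gamma,e_{i+1}}(\kappa''_\gamma)\subseteq\kappa^{i+1}_\gamma$. Since $a_{e_i}\sim_{\kappa^i}b_{e_i}$, we have $\kappa^i\preceq\kappa''$. Consequently
\[
\rho_{\gamma,e_{i+1}}(\kappa^i_\gamma)\subseteq\kappa^{i+1}_\gamma\qquad\text{for all }i\text{ modulo }t .
\]
Going once around, each nonempty face $\kappa^i_\gamma$ is invariant under the cyclic shift, so it is all of $\Delta_\gamma$. At the heaviest port of $\gamma$, the cell $\kappa^i$ then has degree at most $-r_\gamma+\sum_{\gamma'}r_{\gamma'}=-1$, by (\ref{eq:r}). But its degree is $0$ or $1$. This contradiction proves (G3).
\end{proof}

\section{Solutions over Almost All Alphabet Sizes}
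\subsection{A General Construction Method}
Let $F$ be a finite field and $\beta_1,\ldots,\beta_K$ distinct elements of $F$. Define $\pi_i:F^2\to F$ by $\pi_i(y,s)=y-\beta_is$. The sets $\pi_i^{-1}(z)$ are the \emph{lines of direction $i$}. The next lemma replaces a signed table by actual sets, which look like an admissible gate along each of these lines.

\begin{lemma}\label{lem:plane}
Let $p_1,\ldots,p_K$ be ports of a constraint $e$, not necessarily distinct, where $K\ge2$. There is a constant $C_2\ge C_1$ with the following property. Suppose that $m\ge C_2$, that $|F|=q$, and that $q-1$ has a divisor $M$ with $m^{C_2}\le M\le q^{1/C_2}$. Then, for any distinct $\beta_1,\ldots,\beta_K\in F$, there are sets $B_c\subseteq F^2$, $c\in X^{V(e)}$, and admissible gates $g_{i,z}$ at $p_i$ such that
\begin{equation}\label{eq:plane}
|B_c\cap\pi_i^{-1}(z)|=g_{i,z}(c)\qquad\text{for all }i,\ z,\ c .
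\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:plane}.

\begin{algorithm}\label{alg}
The input is an alphabet $X$ of size $m$ and a finite field $F_f$ for each $f\in E$.
\begin{itemize}
\item Take $Q=X\times\prod_{f\in E}F_f$. Over each $F_f$, take forms $\phi^f_e,\lambda^f_e$ from Lemma \ref{lem:linear}.
\item For each $e$, working over $F_e$, list the distinct values $\beta_i$ of $\lambda^e_e(v_{e,U})$ as $U$ ranges over the tasks. Attach to $\beta_i$ the port $p_i=(e,o_U(e))$, which is well defined by Lemma \ref{lem:linear}(b). If there is only one value, add a second with any port of $e$. Obtain sets $B_{e,c}\subseteq F_e^2$ from Lemma \ref{lem:plane}.
\item Write an element of $Q^{V(e)}$ as $(c,(u_f)_{f\in E})$, with $c\in X^{V(e)}$ and $u_f\in F_f^{V(e)}$. Put it in $R_e$ if
\begin{equation}\label{eq:R}
\phi^f_e(u_f)=0\ \text{ for all }f\ne e,\qquad\big(\lambda^e_e(u_e),\phi^e_e(u_e)\big)\in B_{e,c}.
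\end{equation}
\end{itemize}
\end{algorithm}

Thus the component $F_e$ is coded linearly everywhere except at $e$.

\begin{theorem}\label{thm:main}
For every multicast network $\N$ there is an integer $C$ with the following property. Let $m\ge C$, and let $q_1,\ldots,q_N$ be prime powers such that each $q_i-1$ has a divisor in the interval $[m^C,q_i^{1/C}]$. Then $\N$ is solvable over an alphabet of size $mq_1\cdots q_N$.
\end{theorem}
\begin{proof}
The number of directions in Algorithm \ref{alg} is bounded in terms of $\N$. So, for large $C$, the algorithm can be run with fields of orders $q_1,\ldots,q_N$.

Fix a task $U$ and the symbols outside $U$. For each $e$, consider the $F_e$-components of the variables in $U$. By Lemma \ref{lem:linear}(a), the solutions of the equations $\phi^e_{e'}=0$, $e'\ne e$, are parametrized by the value $s$ of $\phi^e_e$. On $V(e)$ they have the form $u^0+s\,v_{e,U}$. The map $(\lambda^e_e,\phi^e_e)$ sends them bijectively onto a line $\pi_i^{-1}(z)$, where $p_i=(e,o_U(e))$ and $z=\lambda^e_e(u^0)$. Let $g_e$ be the gate of this line in (\ref{eq:plane}). It depends only on $U$ and the fixed symbols.

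Now prescribe the $X$-components of the variables in $U$, and let $c_e$ be the resulting word on $V(e)$. The conditions on different fields are then independent. By (\ref{eq:plane}), the field components can be completed in exactly $\prod_e g_e(c_e)$ ways. By (G3), these products sum to $1$ over all prescriptions. So the relations $R_e$ solve every task.

It remains to check that $R_e$ is the graph of a function. Fix the symbols on $V(e)\setminus\{e\}$. The linear equations in (\ref{eq:R}) determine the $F_f$-component of the symbol on $e$ for every $f\ne e$. As its $F_e$-component varies, $u_e$ moves in the direction $v_{e,E}$, so its image runs through a line whose port is $(e,e)$. The gate of this line allows exactly one $X$-component on $e$. For that component, (\ref{eq:plane}) gives exactly one $F_e$-component. Lemma \ref{lem:tasks} completes the proof.
\end{proof}

\subsection{The Set of Solvable Alphabet Sizes}
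Enlarge $C$ so that $C\ge2$ and $\N$ is also solvable over every field with at least $C$ elements.

\begin{theorem}\label{thm:block}
For every multicast network $\N$ there is an $L_0$ such that $\N$ is solvable over every alphabet of size $ab^L$, for integers $a\ge1$, $b\ge2$ and $L\ge L_0$.
\end{theorem}
\begin{proof}
Let $\ell$ be a prime factor of $b$. Write $ab^L=s\ell^tr$ with $\ell\nmid sr$, where $s$ collects the other maximal prime-power factors that are smaller than $C$. Then $t\ge L$ and $s\le C!$. Put $m=s\ell^C\ge C$. There is an integer $j$, depending only on $C$, with $m^C\le\ell^j-1$. Theorem \ref{thm:main} applies with every $q_i=\ell^{jC}$ and the divisor $\ell^j-1$. Take $L_0=2C+NjC$. The remaining factor $\ell^{t-C-NjC}r$ is then a product of prime powers that are at least $C$, and we take the product of the solutions.
\end{proof}

For the next proof we use the estimates of Chebyshev and Mertens, and two standard bounds.
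\begin{itemize}
\item Let $3\le w\le y\le Y$. The number of positive integers up to $Y$ that avoid the class $0$ modulo every prime up to $y$, and the class $1$ modulo every prime in $[w,y]$, is $O(Y\log w/\log^2y)$. This is a case of Brun's upper bound sieve \cite[Theorem 2.2]{HR}.
\item Let $2\le z\le x$. The number of positive integers up to $x$ with no prime factor above $z$ is $O(x\exp(-\log x/(2\log z)))$ \cite[Chapter III.5]{Tenenbaum}.
\end{itemize}

\begin{theorem}\label{thm:density}
For every multicast network $\N$, the number of alphabet sizes $n\le x$ over which $\N$ has no solution is
\[
O\!\left(\frac{x(\log\log x)^{N+1}}{\log x}\right)\qquad\text{as }x\to\infty .
\]
\end{theorem}
\begin{proof}
Suppose that $\N$ has no solution of size $n$. By Theorem \ref{thm:block}, the part $s$ of $n$ composed of primes up to $C$ is at most a constant $S$. Unless $n=s$, write $n=spr$, where $p$ is the least prime factor of $n$ above $C$. Call a prime $q\ge p$ \emph{good for $p$} if $q-1$ has a prime factor in $[(Sp)^C,q^{1/C}]$, and \emph{bad} otherwise. Then $r$ has fewer than $N$ good prime factors, counted with multiplicity. Otherwise Theorem \ref{thm:main} with $m=sp$, together with linear solutions for the remaining primes, would give a solution.

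For $Y\ge p$, the number of bad primes in $[Y,2Y)$ is $O(Y\log p/\log^2Y)$. This follows from the sieve bound with $w=(Sp)^C$ and $y=Y^{1/C}$ if $w\le y$. If $w>y$, then $\log Y=O(\log p)$ and Chebyshev's bound suffices. Summing over $Y=p,2p,4p,\ldots$ shows that the reciprocals of the bad primes have sum $O(1)$, uniformly in $p$.

Let $\mathcal A$ be the set of all integers up to $x$ of the forms $s$ and $spr$ just described. It follows that
\[
\sum_{n\in\mathcal A}\frac1n=O\bigg(\sum_{p\le x}\frac1p\Big(1+\sum_{q\le x}\frac1q\Big)^{N-1}\bigg)=O\big((\log\log x)^N\big),
\]
where $p$ and $q$ run over primes. Put $z=x^{1/(2\log\log x)}$. Only $O(x/\log x)$ integers up to $x$ have no prime factor above $z$. Removing the largest prime factor from any other member of $\mathcal A$ leaves a member $n'\le x/z$ of $\mathcal A$. For each $n'$ there are $O(x/(n'\log z))$ choices of that prime. Summing over $n'$ gives the bound.
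\end{proof}

\begin{remark}
Nonlinear codes are necessary for Theorem \ref{thm:density}. A solution that is additive over an abelian group, as every linear solution over a ring or module is, restricts to a solution over each Sylow subgroup. The $(k+1,2)$-combination network needs at least $k$ letters, since there are at most $n-1$ mutually orthogonal Latin squares of order $n\ge2$. So no prime $p<k$ divides the size of an additive solution exactly once. Such sizes have upper density at most $\prod_{p<k}(1-1/p+1/p^2)$, which tends to $0$ as $k$ grows. The multicast assumption is also necessary, since a non-multicast network can be solvable exactly over the powers of $2$ \cite{DFZ06}.
\end{remark}

\section{Summary}
Every finite acyclic multicast network meeting the min-cut condition is solvable over a set of alphabet sizes of density one, and over every size $ab^L$ with $b\ge2$ and $L$ large. The restrictions that small prime factors impose on linear codes therefore disappear, for almost all sizes, when nonlinear codes are allowed. The constants produced by the proof are very large, and we have not tried to reduce them.

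It remains open whether only finitely many sizes can fail. The signed code of Section III exists for every large size. What limits the construction is the removal of signs, which needs $N$ suitable prime-power factors of the alphabet size.

\appendices
\section{Proof of Lemma \ref{lem:labels}}\label{app:labels}
The variables can be treated separately, so all ports below belong to one fixed variable. We first prescribe the joint moments of the labels, then realize them by a signed measure, and finally make that measure nonnegative.

For $p\ne p'$, let $\C_{pp'}$ be the product of the factors of $\C_p$ belonging to cycles through both $p$ and $p'$. Then $\C_p=\bigotimes_{p'\ne p}\C_{pp'}$. The relation $\preceq$ and the properties (P1), (P2) apply equally to $\C_{pp'}$ and $\C_{p'p}$. For any of these complexes $\C$, with generator $\xi$, adjoin a symbol $*$ and put
\[
Z=\Z{*}\oplus\C^{-1},\qquad \partial:Z\to\C^0,\quad\partial{*}=\xi,\quad\partial h=dh .
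\]
The image of $\partial$ is the group of all cocycles of degree $0$. A subscript on $\partial$ shows the port at which it acts. Call a tensor \emph{$p$-local} if it is a combination of basis tensors, each having a cell $\kappa$ at $p$ and a cell $\kappa'\succeq\kappa$ at some other port. The symbol $*$ is not a cell.

\emph{Step 1: two ports.} For each pair $\{p,p'\}$ we find
\[
\Phi\in Z_{pp'}\otimes Z_{p'p},\qquad\Psi_p\in\C^0_{pp'}\otimes Z_{p'p},\qquad\Psi_{p'}\in Z_{pp'}\otimes\C^0_{p'p}
\]
such that $*\otimes*$ has coefficient $1$ in $\Phi$, and
\begin{equation}\label{eq:pair}
\partial_p\Phi-\Psi_p\ \text{ and }\ \partial_p\Psi_{p'}\ \text{ are $p$-local},
\end{equation}
and likewise with $p$ and $p'$ exchanged.

The identity map of $O_\gamma$ corresponds to a cocycle $\sum_\sigma\pm\sigma\otimes\sigma$ in $O_\gamma\otimes I_\gamma$, the sum being over all faces. Since the simplex contracts to a vertex, this cocycle is cohomologous to the product of the generators. Taking the product over all cycles through $p$ and $p'$ gives a cocycle $G\in\C_{pp'}\otimes\C_{p'p}$ of total degree $0$. It is both $p$-local and $p'$-local, and it is cohomologous to $\xi\otimes\xi$.

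Write $d,d'$ for the commuting differentials of the two factors. The total differential is $D=d+(-1)^id'$ in bidegree $(i,j)$. By (P1), the $p$-local tensors are stable under $d$ and $d'$. By (P2), their $d$-cohomology vanishes for $i\ne0$. Consider the nonzero component of $G$ of bidegree $(i,-i)$ with $i$ largest. It is killed by $d$. If $i>0$, it therefore equals $d\Theta$ for a $p$-local $\Theta$ of bidegree $(i-1,-i)$, and subtracting $D\Theta$ removes it. Repeat until no component with $i>0$ remains. This does not affect the components with $i<0$, which we remove in the same way using $d'$ and $p'$-local tensors.

The result is a cocycle concentrated in bidegree $(0,0)$, of the form
\[
W=G_0-d'\Theta-d\Theta'.
\]
Here $G_0$ is the $(0,0)$-component of $G$, the tensor $\Theta$ is $p$-local of bidegree $(0,-1)$, and $\Theta'$ is $p'$-local of bidegree $(-1,0)$. We have $dW=d'W=0$. In each factor the cocycles form a direct summand, so $W=\partial_p\partial_{p'}\Phi$ for some $\Phi$. All basis tensors other than $*\otimes*$ contribute coboundaries, and $W$ is cohomologous to $\xi\otimes\xi$. Hence $*\otimes*$ has coefficient $1$. Put
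\[
\Psi_p=\partial_p\Phi+\Theta,\qquad\Psi_{p'}=\partial_{p'}\Phi+\Theta'.
\]
Then $\partial_p\Phi-\Psi_p=-\Theta$ and $\partial_p\Psi_{p'}=G_0-d'\Theta$ are $p$-local. The assertions for $p'$ follow symmetrically.

\emph{Step 2: all ports.} Define $\sigma_p:\bigotimes_{p'\ne p}Z_{pp'}\to Z_p$ on basis tensors as follows. If all factors are $*$, the image is $*$. Otherwise keep the first factor different from $*$ and apply $\partial$ to every other factor. Then $\partial\sigma_p=\partial\otimes\cdots\otimes\partial$.

Take the tensor product of the $\Phi$ over all pairs, group its factors by port, and apply every $\sigma_p$. Here the factors are regrouped as abelian groups, without signs. Call the result $\Lambda_0\in\bigotimes_pZ_p$. Define $\Lambda_p$ in the same way, except that $\Psi_p$ replaces $\Phi$ in every pair containing $p$, and $\sigma_p$ is omitted. Its factor at $p$ lies in $\C^0_p$. Put
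\[
\Lambda=m\Lambda_0+\sum_p\Lambda_p\ \in\ \bigotimes_p\,(Z_p\oplus\C_p^0).
\]
The tensor $*\otimes\cdots\otimes*$ has coefficient $1$ in $\Lambda_0$ and $0$ in each $\Lambda_p$. Let $\hat\alpha_p$ act as $\partial$ on $Z_p$ and as multiplication by $-m$ on $\C_p^0$. We claim that
\begin{equation}\label{eq:local}
\hat\alpha_p\Lambda=m(\partial_p\Lambda_0-\Lambda_p)+\sum_{p'\ne p}\partial_p\Lambda_{p'}\quad\text{is $p$-local.}
\end{equation}
Before the maps $\sigma$ at the other ports are applied, the first difference telescopes into products that each have a factor $\partial_p\Phi-\Psi_p$. Each $\partial_p\Lambda_{p'}$ has a factor $\partial_p\Psi_{p'}$. These factors are $p$-local by (\ref{eq:pair}). The maps $\sigma$ either keep a cell or differentiate it, so they preserve locality by (P1). If the variable has only one port, then $\Lambda_0=*$, $\Lambda_p=\xi_p$ and $\hat\alpha_p\Lambda=0$.

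\emph{Step 3: a signed measure.} Let $A\ge2$ be an integer to be chosen. Let $Y_p$ consist of $0$ and the labels $\kappa,A\kappa,-A\kappa$, for all cells $\kappa$ of degree $-1$ or $0$ at $p$. The size of $Y=\prod_pY_p$ does not depend on $A$. Both (\ref{eq:alpha}) and the relations $\sim_\kappa$ make sense on $Y$. Call a signed measure on $Y$ \emph{balanced} if, for every $p$ and every $\kappa$ of degree $0$ at $p$, the $\kappa$-coefficient of $\alpha_p$ has integral zero on each class of $\sim_\kappa$. These classes are product sets. So a product measure $\bigotimes\theta_{p'}$ meets the condition for $(p,\kappa)$ in either of two cases:
\begin{enumerate}
\item[(i)] the $\kappa$-coefficient of $\int\alpha_p\,d\theta_p$ is zero;
\item[(ii)] some $\theta_{p'}$ with $p'\ne p$ has mass zero and is supported on multiples of one cell $\kappa'\succeq\kappa$.
\end{enumerate}

Write $[y]$ for the unit mass at $y$. In every factor of $\Lambda$, replace $*$ by $[0]$ and each cell $\kappa$ by $[\kappa]-[0]$. This gives an integer measure $m\mu_0+\mu_1$, where $\mu_0$ and $\mu_1$ have masses $1$ and $0$ and do not depend on $m$ or $A$. Integrating $\alpha_p$ over the factor $Y_p$ corresponds to applying $\hat\alpha_p$. By (\ref{eq:local}), every resulting term has a factor as in (ii). So $m\mu_0+\mu_1$ is balanced.

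\emph{Step 4: positivity.} The \emph{moment} of a measure $\theta$ on $Y_p$ is $\sum_y\theta(y)(*+y)$. Its image under $\hat\alpha_p$ is $\int\alpha_p\,d\theta$. Adding $(t/A)([A\kappa]-[0])$ changes the moment by $t\kappa$, and changes the measure by $2|t|/A$ in the $\ell^1$-norm.

Consider a product of rational measures $\theta_p$ whose norms and moments are bounded independently of $A$, and suppose that some $\theta_{p_0}$ has mass zero. We claim that the product is within $O(1/A)$ of a rational measure of mass zero that is balanced for every $m$. First adjust $\theta_{p_0}$ to have moment zero. It then splits, over the cells $\kappa_0$ at $p_0$, into measures of bounded norm and moment zero supported on multiples of $\kappa_0$. Treat these summands separately. For each $p\ne p_0$, use (P2) to choose $h\in\C_p^{-1}$ such that $\xi_p+dh$ involves only cells $\kappa\preceq\kappa_0$. Adjust $\theta_p$ so that its moment is its mass times $*+h$. The new product satisfies (i) at $p_0$. At $p\ne p_0$ it satisfies (ii) if $\kappa\preceq\kappa_0$, and (i) otherwise. This proves the claim.

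Let $\mu_*$ be the uniform probability measure on $Y$. Its factors have bounded moments, because $A\kappa$ and $-A\kappa$ cancel. Both $\mu_*-[0]$ and $\mu_0-[0]$ are sums of boundedly many products of the kind just considered, the former by telescoping. Hence there is a rational measure $\mu_2$ of mass zero, balanced for every $m$, with $\mu_0+\mu_2=\mu_*+O(1/A)$. Fix $A$ so large that this measure is strictly positive, and let $B$ be a common denominator of $\mu_2$. Then
\[
\mu=m\mu_0+\mu_1+B\lfloor m/B\rfloor\mu_2=m(\mu_0+\mu_2)+O(1)
\]
is a balanced integer measure of mass $m$, and it is nonnegative for large $m$. Give each tuple of labels $y\in Y$ to exactly $\mu(y)$ letters of $X$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:plane}}\label{app:plane}
Let $H$ be the subgroup of index $M$ in $F^*$. We use the following standard consequence of Weil's character sum bound \cite[Theorem 5.41]{LN}. For any cosets $H_1,\ldots,H_K$ of $H$, the number of $y\in F$ with $y-\beta_i\in H_i$ for all $i$ differs from $q/M^K$ by at most $2K\sqrt q$. For large $C_2$ it follows that
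\begin{equation}\label{eq:weil}
\text{there is a point }P\in F^2\text{ with }\pi_i(P)\in H_i\text{ for all }i .
\end{equation}
Unions of $H$-orbits will serve all lines that miss the origin. For the lines through the origin we first build a signed correction $\eta_c$ for each word $c$.

Put $v_j=(\beta_j,1)$, so that $\pi_i(v_j)=0$ exactly when $i=j$. For $I\subseteq[K]=\{1,\ldots,K\}$, define the signed box
\[
\square_I(P;u)=\sum_{I'\subseteq I}(-1)^{|I'|}\Big[P+\sum_{j\in I'}u_jv_j\Big].
\]
It sums to zero on every line whose direction lies in $I$. In Steps 1--3 the parameters $u_j$ are indeterminates, and a line of direction $i$ is specified by a linear form in them.

\emph{Step 1: distribute the switches.} Write (G2) at $p_i$ as $T_e=\delta_{a_{0,i}}+\sum_jt_{ij}$. With fresh parameters $u^{ij}$ for each term, common to all words, put
\[
\eta_c=T_e(c)[0]-\sum_{i,j}t_{ij}(c)\,\square_{[K]\setminus\{i\}}(0;u^{ij}).
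\]
Call the lines through the origin or through points of these boxes \emph{primary}. On the line of direction $i$ through the origin, $\eta_c$ sums to $\delta_{a_{0,i}}(c)$. On any other primary line of direction $i$, the sum, as a function of $c$, is $0$ or some $\pm t_{ij}$. By (G1), it has the form $(\delta_a-\delta_b)1_S$ for an admissible switch at $p_i$. Call $\delta_b$ the \emph{base gate} of that line.

\emph{Step 2: separate the points.} For each $c$, write $\eta_c$ as a sum of terms $\pm[P]$. Replace every term by $\pm([P]-\square_{[K]}(P;u))$, with fresh parameters each time. No line sum changes. Call the new lines through the new points \emph{secondary}. Now all nonzero coefficients are $\pm1$, and every point lies on at most one primary line. Every secondary line is used by a single word $c$, and contains exactly one positive and one negative point of $\eta_c$.

\emph{Step 3: cancel on primary lines.} On each primary line, of direction $i$ say, pair off the positive and negative points of $\eta_c$ as far as possible. For each pair of a positive $P$ and a negative $P'$, subtract
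\[
\square_{[K]\setminus\{i\}}(P;u)-\square_{[K]\setminus\{i\}}(P';u),
\]
with the same fresh parameters in both boxes. No line sum changes, since $\pi_i(P)=\pi_i(P')$. The points $P$ and $P'$ disappear. For $j\ne i$, the points $P+u_jv_j$ and $P'+u_jv_j$ take their places, with the same signs, on their lines of direction $j$. All other lines through the added points are new, and each contains one positive and one negative point. Call these secondary too. The base gate of a secondary line of direction $i$ is the constant gate at $p_i$ that contains its word $c$.

Each primary line now contains at most one point of $\eta_c$. If that point is negative, the line misses the origin and its base gate contains $c$. Hence:
\begin{enumerate}
\item[($\dagger$)] No two negative points of $\eta_c$ share a line, and every line through such a point has a base gate containing $c$.
\end{enumerate}

\emph{Step 4: choose the parameters.} Let $n_0$ be the number of primary and secondary lines that miss the origin. By (G2), $n_0$ is bounded by a fixed power of $m$. When such a line of direction $i$ is created, its form is an earlier form, possibly zero, plus a nonempty sum of fresh terms $(\beta_j-\beta_i)u_j$. So two distinct such lines of the same direction have non-proportional forms. Indeed, either one form involves a parameter absent from the other, or their fresh parts agree and their earlier parts differ.

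Choose the parameters uniformly in $F$. A nonzero form vanishes with probability $1/q$. Two non-proportional forms fall in the same coset of $H$ with probability less than $1/M$. For large $C_2$ we have $n_0/q+n_0^2/M<1$. We may therefore fix the parameters so that, in each direction, these lines have nonzero values lying in distinct cosets.

\emph{Step 5: complete by cosets.} Write $M=r+mk$ with $0\le r<m$, and put $T^*=rT_e+k$. At any port, the constant gates sum to the function $1$. By (G2), $T^*$ is therefore a sum of $M$ admissible gates at $p_i$, among which every constant gate occurs at least $k-m^{C_1+1}$ times. This number is at least $n_0$ when $C_2$ is large. For each direction $i$, assign these gates bijectively to the cosets of $H$, so that the coset of each line from Step 4 receives its base gate.

Fix $c$. In every direction, exactly $T^*(c)$ cosets have a gate containing $c$. By ($\dagger$), each negative point of $\eta_c$ projects to one of these cosets in every direction, and different negative points use different cosets. Group the unused ones into $K$-tuples, with one coset from each direction, and choose a point for each tuple by (\ref{eq:weil}). Let $B_c^0$ be the union of the $H$-orbits of these points and of the negative points. It meets a line exactly once if the gate of the line's coset contains $c$, and otherwise misses it. It also misses the lines through the origin.

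The integer function $1_{B_c^0}+\eta_c$ is nonnegative. As a function of $c$, its sum on a line is
\begin{itemize}
\item $\delta_{a_{0,i}}$ on the line of direction $i$ through the origin;
\item $\delta_b+(\delta_a-\delta_b)1_S$ on any other primary line;
\item the gate of the coset on every remaining line.
\end{itemize}
All of these are admissible gates. In particular every line sum is $0$ or $1$, so $1_{B_c^0}+\eta_c$ is the indicator of a set $B_c$ satisfying (\ref{eq:plane}). \hfill$\blacksquare$

\end{document}
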